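# Entropy and Joint Independence of Random-Projection Fingerprints of Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary fingerprints are often computed as the signs of random ±1 projections of an image. Farhadzadeh *et al.* showed that such projections of Gauss–Markov data are almost uncorrelated in pairs. We determine the joint behavior of all $L$ bits for zero-mean Gaussian data with any nonsingular covariance $K$, as $L$ and the effective dimension $d=(\operatorname{tr}K)^2/\operatorname{tr}K^2$ tend to infinity at arbitrary rates. For a typical projection matrix, the fingerprint is asymptotically uniform in total variation if and only if $L=o(\sqrt d)$, and we find the limiting distance in the critical window. We also determine the entropy deficit within a factor $1+o(1)$, for every spectrum and every growth rate of $L$. When the deficit is $o(L)$, it is given by a log-determinant with an explicit error bound.**

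## I. Introduction

Content identification, retrieval and biometric systems replace a long vector of samples by a short binary fingerprint. A common construction applies random projections (RP) and keeps their signs [1], [2]. Unlike the Karhunen–Loève transform, it needs no knowledge of the data covariance, and its matrix can be generated from a key. Ideally, the resulting bits are independent and equally likely.

Farhadzadeh, Voloshynovskiy, Koval, Holotyak and Beekhof [3] studied $L$ random ±1 projections of a Gauss–Markov vector of length $N$ and correlation $\rho$. Their main result bounds all normalized off-diagonal covariances, with probability above $1-1/L$, by
$$\beta=\frac{1-\rho^N}{1-\rho}\sqrt{\frac{12\ln L}{N}},$$
and similarly controls the variances. They infer that the bits are asymptotically independent and identically distributed (i.i.d.) for $L\le N$. However, many small correlations can add up to a strong dependence, so an entrywise bound does not settle this question.

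Our goal is to replace pairwise decorrelation by a sharp description of the whole fingerprint. Let the data be zero-mean Gaussian with a nonsingular covariance $K$ of unit trace, and let $L$ and $d=1/\operatorname{tr}K^2$ tend to infinity. We prove the following, in probability over the projection matrix.

- The total variation distance of the fingerprint from uniform bits equals, up to $o(1)$, the distance between $\mathcal N(0,I+\frac{2L}{\pi}K)$ and $\mathcal N(0,I)$. It vanishes exactly when $L=o(\sqrt d)$ (Proposition 4).
- The entropy deficit is given, within a factor $1+o(1)$, by a scalar variational formula (Proposition 3). When it is $o(L)$, it is asymptotic to $\frac L\pi-\frac12\ln\det(I+\frac{2L}\pi K)$ (Proposition 2).

We also sharpen the pairwise bound itself, with the optimal constant for Gauss–Markov data when $\ln L=o(d)$ (Proposition 1). That step uses standard tools. Related limit laws for the largest entry appear in [4], [5].

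The closest work on the entropy concerns the teacher–student perceptron, whose labels have the same form as fingerprint bits. The variational expression we use is the replica formula from that literature. Barbier *et al.* [6] proved it for signals with i.i.d. components. Maillard *et al.* [7, Theorem 2.2] cover correlated Gaussian signals under Gaussian projections, when the spectrum of $NK$ is bounded and convergent. Both results take $L$ proportional to $N$ and have additive error $o(N)$. They therefore do not determine the deficit of a short fingerprint, and they exclude $\rho\to1$ and the power-law spectra of images. To our knowledge, no formula with vanishing *relative* error was known under the sole condition $\min(L,d)\to\infty$. Approximations of this dimension-free kind were obtained for ridge regression in [8].

The factor $2/\pi$ is familiar from expansions of one-bit channels at low signal-to-noise ratio in fixed dimension [9]. In the isotropic Gaussian setting, the scale $\sqrt N$ appears, up to logarithms, in halfspace testing [10]. Our proofs borrow the interpolation with a Gaussian channel from [6], its Hamilton–Jacobi interpretation from [11], and the use of log-concavity to concentrate overlaps from work such as [12].

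Section II contains the statements and proofs. Section III evaluates the formulas for parameters used in [3], and Section IV concludes.

*Notations:* Entropies are in nats. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\preceq$ for the positive semidefinite order. $\Phi$ is the standard normal distribution function, $Z,Z'$ are independent standard normal variables, and $h$ is the binary entropy function. $C$ and $c$ are positive absolute constants that may change between occurrences.

## II. Statistical Analysis

Let $X\sim\mathcal N(0,K)$ in $\mathbb R^N$, with $K$ positive definite. Signs do not depend on scale, so we take $\operatorname{tr}K=1$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_N$, and $d=1/\operatorname{tr}K^2$, so that $1/d\le\lambda_1\le d^{-1/2}$.

The $L\times N$ matrix $W$ is independent of $X$ and has i.i.d. uniform ±1 entries. Its rows, written as column vectors, are $W_i$. The fingerprint $B$ has bits $B_i=\operatorname{sign}(W_i\cdot X)\in\{\pm1\}$. We study three functions of the matrix:
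$$G(w)=wKw^T,\qquad \Delta(w)=L\ln2-H(B\mid W=w),\qquad T(w)=\mathrm{TV}(P_{B\mid W=w},\mathrm{Unif}).$$
We write $G,\Delta,T$ for their values at $W$. Here $G$ is the projected covariance of [3] divided by the variance of one sample. Unless stated otherwise, limits are along an arbitrary sequence of triples $(N,K,L)$ with $\min(L,d)\to\infty$.

Define
$$f(t)=\frac12\sum_k\big[t\lambda_k-\ln(1+t\lambda_k)\big],\qquad \tau=\frac{2L}\pi,\qquad \kappa=2f'(L)=\sum_k\frac{L\lambda_k^2}{1+L\lambda_k}<1 .$$
The function $f'$ is increasing and concave, with $f'(0)=0$. This and the definition of $\kappa$ give
$$\frac{L\kappa}{\pi^2}\le f(\tau)\le\frac{L\kappa}\pi,\qquad \kappa\le\frac Ld,\qquad \frac1d\le\Big(\frac1L+\lambda_1\Big)\kappa\le2\kappa. \tag{1}$$

We use three published tools.

*Hanson–Wright inequality* [13]. Let $Y$ have independent, centered, unit-variance coordinates whose sub-Gaussian norms are bounded by an absolute constant. For $A\succeq0$,
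$$\Pr\{|Y^TAY-\operatorname{tr}A|>u\}\le2e^{-c\min(u^2/\operatorname{tr}A^2,\;u/\|A\|)}. \tag{2}$$
In particular,
$$E(W_1^TAW_1-\operatorname{tr}A)^4\le C(\operatorname{tr}A^2)^2,\qquad E(W_1^TAW_1)^2\le C(\operatorname{tr}A)^2. \tag{3}$$
Let $W_{[\ell]}$ consist of the first $\ell\le L$ rows. Applying (2) to $Y=W_{[\ell]}^Tv$, for $v$ in a $1/4$-net of the unit sphere, gives
$$\Pr\{\|W_{[\ell]}AW_{[\ell]}^T-(\operatorname{tr}A)I\|>u\}\le2\cdot9^Le^{-c\min(u^2/\operatorname{tr}A^2,\;u/\|A\|)}. \tag{4}$$

*Brascamp–Lieb inequality* [14]. Under a density proportional to $\exp(-\frac12x^TM^{-1}x-U(x))$, with $U$ convex and possibly infinite, every smooth Lipschitz function $g$ satisfies
$$\operatorname{Var}g\le E[\nabla g^TM\nabla g]. \tag{5}$$

*Gaussian channel identities* [15], [16]. Let a vector $Y$ with finite moments be observed as $V_t=tY+\sqrt t\,\xi'$, where $\xi'$ is an independent standard Gaussian vector. With $\Sigma=\operatorname{Cov}(Y\mid V_t)$,
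$$\frac{d}{dt}I(Y;V_t)=\frac12E\operatorname{tr}\Sigma,\qquad \frac d{dt}E\operatorname{tr}\Sigma=-E\operatorname{tr}\Sigma^2. \tag{6}$$

### A. Pairwise Analysis of Correlated Data

**Proposition 1** (Sharp decorrelation). For every $K$, $L\ge2$ and $u>0$,
$$\Pr\Big\{\max_{i\ne j}|G_{ij}|>\sqrt{2u/d}+\lambda_1u\Big\}\le L(L-1)e^{-u}. \tag{7}$$
If $L\to\infty$, $\ln L=o(d)$ and $\max_j\sum_k|K_{jk}|=O(1/d)$, then $\max_{i\ne j}|G_{ij}|/\sqrt{(\ln L)/d}\to2$ in probability.

*Proof:* Since $\cosh x\le e^{x^2/2}$, replacing $W_1$ and then $W_2$ by standard Gaussian vectors can only increase $Ee^{sG_{12}}$. Hence, for $0<s<1/\lambda_1$,
$$Ee^{sG_{12}}\le\prod_k(1-s^2\lambda_k^2)^{-1/2}\le\exp\frac{s^2}{2d(1-s\lambda_1)}.$$
The Chernoff bound [17, Section 2.4] and a union bound give (7). Taking $u=(2+\delta)\ln L$ proves the upper half of the limit, because $\lambda_1=O(1/d)$.

For the lower half, put $a_i=\sqrt d\,KW_i$ for $i\le L/2$. All coordinates of $a_i$ are $O(d^{-1/2})$. The matrix $dK^2$ has unit trace and norm $O(1/d)$. Applying (2) and (7) to it shows that, with probability tending to one, $|a_i|^2=1+o(1)$ and $a_i\cdot a_j=o(1)$ uniformly in $i\ne j$. Condition on such rows.

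Fix $0<\delta<1/2$ and let $x^2=4(1-\delta)\ln L$. We use Kolmogorov's lower exponential bound [18, Lemma 8.1]: as $x\to\infty$, a sum of independent centered terms, uniformly $o(1/x)$ and with total variance tending to one, exceeds $x$ with probability at least $e^{-(1+o(1))x^2/2}$. Thus
$$\Pr\{W_L\cdot a_i>x\}\ge L^{-2+2\delta-o(1)}.$$
Hoeffding's inequality for $W_L\cdot(a_i+a_j)$ bounds the intersection of two such events by $L^{-4+4\delta+o(1)}$. By Bonferroni's inequality, their union has probability at least $L^{-1+2\delta-o(1)}$. The remaining rows provide at least $L/2$ independent trials, so one succeeds with probability tending to one. Let $\delta\to0$. ■

**Remark 1.** For Gauss–Markov data with $0\le\rho<1$, put $S_\rho=(1-\rho^N)/(1-\rho)$ and $y=\sqrt{6\ln L/N}$. Then $1/d\le\lambda_1\le(2S_\rho-1)/N$. With $u=3\ln L$, the failure probability in (7) is below $1/L$ and the threshold is at most $y\sqrt{2S_\rho-1}+y^2S_\rho$. This is less than $\beta=\sqrt2\,yS_\rho$ whenever $N\ge36\ln L$, and its first term grows as $\sqrt{S_\rho}$ instead of $S_\rho$. Proposition 1 depends only on the covariance, so it also applies to non-Gaussian data.

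### B. Fingerprint Entropy for Correlated Data

We compare fingerprint bits with observations of $X$ in Gaussian noise. For later use, allow noisy bits $B_i=\operatorname{sign}(W_i\cdot X+\eta\zeta_i)$, where $\eta\ge0$ and the $\zeta_i$ are independent standard logistic variables. The actual fingerprint has $\eta=0$.

Let $V_t=tX+\sqrt t\,\xi'$. Let $m$ and $\Sigma$ be the mean and covariance of $X$ given $\mathcal F=(W_{[\ell]},B_1,\dots,B_\ell,V_t)$. Set
$$M_t=K(I+tK)^{-1},\qquad Q(\ell,t)=E|m|^2,\qquad R=E[B_{\ell+1}\mid\mathcal F,W_{\ell+1}],$$
$$F(\ell,t)=f(t)+\ell\ln2-H(B_1,\dots,B_\ell\mid W_{[\ell]},V_t).$$
Then $F(0,t)=f(t)$, and $F(L,0)=E\Delta$ when $\eta=0$. A bit with mean $x$ has entropy deficit
$$\varphi(x)=\ln2-h\Big(\frac{1+x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
The series converges uniformly on $[-1,1]$, and $x^2/2\le\varphi(x)\le\min(x^2,\,x^2/2+x^4)$.

**Lemma 1.** For every $\eta\ge0$, we have $\Sigma\preceq M_t\preceq K$ and
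$$F(\ell+1,t)-F(\ell,t)=E\varphi(R),\qquad \partial_tF=Q/2, \tag{8}$$
$$0\le\partial_tQ\le1/d,\qquad 0\le Q(\ell+1,t)-Q(\ell,t)\le\lambda_1. \tag{9}$$
Moreover, $Q<1$, and $Q\to1$ as $t\to\infty$.

*Proof:* The likelihood of a bit is a halfspace indicator if $\eta=0$, and $(1+e^{-B_iW_i\cdot x/\eta})^{-1}$ otherwise. Both are log-concave, so (5) gives $\Sigma\preceq M_t$. The last two assertions follow from $Q=1-E\operatorname{tr}\Sigma$.

The first identity in (8) is the chain rule. Since $I(X;V_t)=t/2-f(t)$, and $V_t$ is independent of the rows and bits given $X$,
$$F(\ell,t)=F(\ell,0)+t/2-I(X;V_t\mid W_{[\ell]},B_1,\dots,B_\ell).$$
Applying (6) conditionally gives $\partial_tF=Q/2$ and $\partial_tQ=E\operatorname{tr}\Sigma^2\le1/d$.

Finally, given $(\mathcal F,W_{\ell+1})$, the posterior mean after one more bit takes at most two values. Its conditional covariance has rank at most one and is dominated by $\Sigma$, so its trace is at most $\lambda_1$. The expectation of this trace is $Q(\ell+1,t)-Q(\ell,t)$. ■

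**Proposition 2** (Log-determinant law). For all $N$, $K$ and $L$,
$$|E\Delta-f(\tau)|\le C\Big(\sqrt\kappa+\frac1L+\lambda_1\Big)f(\tau),\qquad \operatorname{Var}\Delta\le\frac{Cf(\tau)^2}L. \tag{10}$$

*Proof:* Take $\eta=0$, $\ell<L$ and $t\le L$. We will show that $R$ is nearly linear in $m$ by first revealing the unquantized projections.

*Step 1: Unquantized observations.* Let $\bar m$ be the mean of $X$ given $\mathcal G=(W_{[\ell]},W_{[\ell]}X,V_t)$. Write $M=M_t$, and let $\Pi$ be the orthogonal projector onto the range of $M^{1/2}W_{[\ell]}^T$. Given the rows, $\bar m$ and $X-\bar m$ are independent centered Gaussian vectors with covariances $\Gamma$ and $K-\Gamma$, where
$$\Gamma=K-M+M^{1/2}\Pi M^{1/2}.$$
We claim that
$$E(\operatorname{tr}\Gamma)^2\le C\kappa^2. \tag{11}$$

Let $a\in(0,1)$ be a small absolute constant. Since $\operatorname{tr}\Gamma\le1$, we may assume $\kappa\le a/6$. Split $M=M'+M''$ spectrally, with $M'$ containing the directions where $\lambda_k\le a/L$. The definition of $\kappa$ gives
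$$\operatorname{tr}(K-M)\le\kappa,\qquad \operatorname{tr}M''\le(1+1/a)\kappa,\qquad L\operatorname{tr}M'^2\le2\kappa.$$
Hence $\operatorname{tr}M'\ge1/2$. Also $\operatorname{tr}M'^2\le\|M'\|\le\min(a/L,d^{-1/2})$.

For $a$ small enough, (4) with $A=M'$ and $u=1/4$ shows that $W_{[\ell]}MW_{[\ell]}^T\succeq I/4$ outside an event of probability at most $2e^{-c\sqrt d}\le C/d^2\le C\kappa^2$. When this matrix inequality holds, $\Pi\preceq4M^{1/2}W_{[\ell]}^TW_{[\ell]}M^{1/2}$, so
$$\operatorname{tr}\Gamma\le C\kappa+\operatorname{tr}(M'\Pi)\le C\kappa+4\sum_{i\le\ell}W_i^TM'^2W_i.$$
By (3), the right side has $L^2$ norm at most $C\kappa$. This proves (11).

*Step 2: Linearizing the next bit.* Put $w=W_{\ell+1}$, $b=\sqrt{2/\pi}$ and
$$\mu=w\cdot\bar m,\qquad v=w^T\Gamma w,\qquad \sigma^2=w^TKw,\qquad \bar R=E[B_{\ell+1}\mid\mathcal G,w].$$
Given $W$, we have $\mu\sim\mathcal N(0,v)$. By (1), (3) and (11),
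$$Ev^2+E(\sigma^2-1)^4\le C\kappa^2.$$
Thus the event $\mathcal E=\{v\le1/4,\ |\sigma^2-1|\le1/4\}$ has $\Pr(\mathcal E^c)\le C\kappa^2$. On $\mathcal E$ we have $\bar R=2\Phi(\mu/\sqrt{\sigma^2-v})-1$, and therefore
$$|\bar R|\le C|\mu|,\qquad |\bar R-b\mu|\le C|\mu|\big(\mu^2+v+|\sigma^2-1|\big).$$
On this event, the second moment of $\bar R-b\mu$ given $W$ is at most $C(v^3+v(\sigma^2-1)^2)\le C(v^2+(\sigma^2-1)^4)$. The event $\mathcal E^c$ contributes at most $2\Pr(\mathcal E^c)+2E[v1_{\mathcal E^c}]\le C\kappa^2$, by the Cauchy–Schwarz inequality. Consequently,
$$E(\bar R-b\mu)^2+E\bar R^4\le C\kappa^2.$$

Conditioning on $(\mathcal F,w)$ turns $\bar R$ into $R$ and $\mu$ into $w\cdot m$. By Jensen's inequality,
$$E(R-b\,w\cdot m)^2+ER^4\le C\kappa^2,\qquad E(w\cdot m)^2=Q(\ell,t)\le E\operatorname{tr}\Gamma\le C\kappa.$$
It follows that
$$E\varphi(R)=Q(\ell,t)/\pi+O(\kappa^{3/2}). \tag{12}$$

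*Step 3: Exchanging Gaussian observations for bits.* Let $t_\ell=2(L-\ell)/\pi$. By (8), (9) and (12),
$$F(\ell+1,t_{\ell+1})-F(\ell,t_\ell)=\frac{Q(\ell,t_{\ell+1})}\pi-\frac12\int_{t_{\ell+1}}^{t_\ell}Q(\ell,s)\,ds+O(\kappa^{3/2})=O\Big(\kappa^{3/2}+\frac1d\Big).$$
Summing gives $|E\Delta-f(\tau)|\le CL(\kappa^{3/2}+1/d)$. With (1), this is the first bound in (10).

*Step 4: Variance.* Deleting the last row reduces $\Delta$ by $E[\varphi(R)\mid W]$, evaluated at $(\ell,t)=(L-1,0)$. This quantity lies between $0$ and $E[\bar R^2\mid W]\le Cv+1_{\mathcal E^c}$, so its second moment is at most $C\kappa^2$. By symmetry the same holds for every row. The Efron–Stein inequality [17, Theorem 3.1] gives $\operatorname{Var}\Delta\le CL\kappa^2$, and (1) completes the proof. ■

**Remark 2.** Proposition 2 determines the deficit whenever $\kappa\to0$, even if the deficit itself tends to zero. For larger $\kappa$, the next bit is appreciably predictable and linearization is no longer accurate.

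To cover all lengths, define for $0\le q<1$
$$\psi(q)=E\varphi\Big(2\Phi\big(\sqrt{q/(1-q)}\,Z\big)-1\Big),\qquad f^*(q)=\sup_{t\ge0}\{tq/2-f(t)\},$$
$$\Psi=\sup_{0\le q<1}\{L\psi(q)-f^*(q)\}. \tag{13}$$
Equivalently, $\psi(q)$ is the entropy deficit of $\operatorname{sign}(\sqrt qZ+\sqrt{1-q}Z')$ given $Z$. It is nondecreasing and extends continuously to $\psi(1)=\ln2$.

**Proposition 3** (Entropy at every length). If $\min(L,d)\to\infty$, then
$$E(\Delta/\Psi-1)^2\to0.$$
Moreover, $f(\tau)\le\Psi\le f(\tau)+CL\kappa^2$ for all $N$, $K$ and $L$.

*Proof:* Steps 1–3 show that $E\Delta=\Psi+o(L)$, and Step 4 converts this to a relative error. Fix $\eta,\varepsilon\in(0,1)$ and use the noisy bits. The estimates in Steps 1 and 2 are uniform over $\ell<L$ and $t\ge\varepsilon L$.

*Step 1: Concentration of $|m|^2$.* We first record a stability bound. Consider two densities as in (5), with $M=M_t$ and smooth convex potentials satisfying $|M^{1/2}\nabla(U-\tilde U)|\le D$ everywhere. Interpolate the potentials linearly. For a unit vector $e$, the derivative of the mean of $e\cdot x$ is its covariance with $U-\tilde U$. By (5), this is at most $D\sqrt{\|M\|}$ in absolute value. Since $\|M\|\le1/t$, the two means satisfy
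$$|m-\tilde m|\le D/\sqrt t. \tag{14}$$

Write $X=K^{1/2}\xi$. The posterior mean is a function of the independent variables $\omega=(\xi,\xi',(W_i,\zeta_i)_{i\le\ell})$. Put $\theta=(1/L+\lambda_1)^{1/3}$, which tends to zero. Let $\Omega$ be the event that
$$\|W_{[\ell]}M_tW_{[\ell]}^T\|\le C/\varepsilon,\qquad \|W_{[\ell]}KW_{[\ell]}^T\|\le CL\theta^3,\qquad \#\{i\le\ell:|W_i\cdot X+\eta\zeta_i|\le\theta\}\le\sqrt\theta L.$$
The first two conditions hold with probability $1-o(1)$, by (4) with $u=C(\operatorname{tr}A+L\|A\|)$. The logistic density is at most $1/4$, so by Markov's inequality the third fails with probability at most $\sqrt\theta/(2\eta)$. Hence $\Pr(\Omega)\to1$.

Define the distance
$$\varrho(\omega,\tilde\omega)=|(\xi,\xi')-(\tilde\xi,\tilde\xi')|+L^{-1/2}\#\{i:(W_i,\zeta_i)\ne(\tilde W_i,\tilde\zeta_i)\}.$$
Suppose $\omega,\tilde\omega\in\Omega$ are within a fixed distance $r$. At an index where $(W_i,\zeta_i)$ is unchanged, the bit can change only if $|W_i\cdot X+\eta\zeta_i|\le\theta$ or $|W_i\cdot(X-\tilde X)|>\theta$. Since $|W_{[\ell]}(X-\tilde X)|^2\le CL\theta^3r^2$, the number $n$ of changed pairs $(W_i,B_i)$ satisfies
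$$n\le r\sqrt L+\sqrt\theta L+Cr^2\theta L=o(L).$$
The posterior potential is $U(x)=-V_t\cdot x+\sum_i\ln(1+e^{-B_iW_i\cdot x/\eta})$. The gradient of the $i$th summand is $W_i$ times a scalar of size at most $1/\eta$. So (14) and the first condition in $\Omega$ give
$$|m-\tilde m|\le\frac{|V_t-\tilde V_t|}t+\frac C\eta\sqrt{\frac n{\varepsilon t}}\le r\sqrt{\lambda_1}+\frac r{\sqrt{\varepsilon L}}+\frac C{\eta\varepsilon}\sqrt{\frac nL}=o(1). \tag{15}$$

By tensorization of variance and the Gaussian case of (5), every function that is 1-Lipschitz for $\varrho$ has variance at most 2. Apply this to the distance from a compact set. It shows that two compact sets, each of probability at least $p$, are at distance at most $\sqrt2/p$.

Fix a small $p>0$, and let $r_-$ and $r_+$ be the $2p$- and $(1-2p)$-quantiles of $|m|$. Eventually both $\Omega\cap\{|m|\le r_-\}$ and $\Omega\cap\{|m|\ge r_+\}$ contain compact sets of probability at least $p$. By (15), $r_+-r_-=o(1)$. Since $p$ is arbitrary and $E|m|^4\le E|X|^4\le3$,
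$$E\big||m|^2-Q(\ell,t)\big|\to0. \tag{16}$$

*Step 2: The deficit of one more bit.* Let $g(y)=\tanh(y/(2\eta))$, the mean of $\operatorname{sign}(y+\eta\zeta_1)$, and put
$$\psi_\eta(q)=E\varphi\big(E[g(\sqrt qZ+\sqrt{1-q}Z')\mid Z]\big).$$
The inner expectation has the law of $E[g(Y_1)\mid Y_q]$ for a Brownian motion $Y$. This is a martingale in $q$ and $\varphi$ is convex, so $\psi_\eta$ is nondecreasing.

Fix $k$, and let $X^1,\dots,X^k$ be conditionally independent samples from the posterior, independent of $W_{\ell+1}$. Then
$$ER^k=E\prod_{a\le k}g(W_{\ell+1}\cdot X^a).$$
Each $X^a$ has marginal law $\mathcal N(0,K)$. Replace the entries of $W_{\ell+1}$ by standard Gaussians, one at a time. By Taylor's formula, the total change is at most
$$C_{k,\eta}\sum_jE|X_j|^3\le C'_{k,\eta}\sum_jK_{jj}^{3/2}\le C'_{k,\eta}\sqrt{\lambda_1}=o(1).$$

After this replacement, the expectation over the row is a bounded continuous function of the Gram matrix of $X^1,\dots,X^k$. The diagonal entries of that matrix have mean 1 and variance $2/d$. Given $\mathcal F$, an off-diagonal entry has mean $|m|^2$ and variance
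$$2m^T\Sigma m+\operatorname{tr}\Sigma^2\le2\lambda_1|m|^2+1/d.$$
By (16), it equals $Q+o(1)$ in probability, where $Q=Q(\ell,t)$. Thus $ER^k$ differs by $o(1)$ from the $k$th moment of $E[g(\sqrt QZ+\sqrt{1-Q}Z')\mid Z]$. The uniformly convergent series for $\varphi$ and (8) now give
$$F(\ell+1,t)-F(\ell,t)=\psi_\eta(Q(\ell,t))+o(1). \tag{17}$$

*Step 3: Solving the recursion.* For $0\le q<1$, let
$$F_\ell^*(q)=\max_{t\ge\varepsilon L}\{tq/2-F(\ell,t)\}.$$
By Lemma 1, the maximum is attained at $s_\ell=\min\{t\ge\varepsilon L:Q(\ell,t)\ge q\}$. Evaluating both maxima at $s_{\ell+1}$, then at $s_\ell$, and using (17), we obtain
$$\psi_\eta(Q(\ell,s_{\ell+1}))-o(1)\le F_\ell^*(q)-F_{\ell+1}^*(q)\le\psi_\eta(Q(\ell,s_\ell))+o(1). \tag{18}$$
By (9), $Q(\ell,s_{\ell+1})\ge q-\lambda_1$. Since $\psi_\eta$ is nondecreasing and uniformly continuous, summing the left inequality gives, uniformly in $q$,
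$$F(L,\varepsilon L)\ge\frac{\varepsilon Lq}2-F_L^*(q)\ge\frac{\varepsilon Lq}2+L\psi_\eta(q)-F_0^*(q)-o(L). \tag{19}$$

Now take $q=Q(L,\varepsilon L)$. Then $s_L=\varepsilon L$, so the first inequality in (19) is an equality. Also $Q(\ell,\varepsilon L)\le q$ for all $\ell\le L$, so continuity gives $Q(\ell,s_\ell)=q$. The right inequality in (18) then makes the second inequality in (19) an equality up to $o(L)$.

Both $F(L,t)$ and $tq/2-f(t)$ are $\frac12$-Lipschitz in $t$. Hence
$$\Big|F(L,0)-\sup_{0\le q<1}\{L\psi_\eta(q)-f^*(q)\}\Big|\le2\varepsilon L+o(L).$$

It remains to remove the noise. The conditional entropies of two bit strings differ by at most the entropy of their disagreement pattern. Since $\Pr\{W_i^TKW_i<1/2\}=o(1)$, the noise changes each bit with probability at most $C\eta+o(1)$. For small $\eta$, this gives $|F(L,0)-E\Delta|\le Lh(C\eta)+o(L)$. The same argument for one bit gives $\sup_q|\psi_\eta(q)-\psi(q)|\le h(C\eta)$. Letting $\varepsilon,\eta\to0$ after the limit, we conclude that
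$$E\Delta=\Psi+o(L). \tag{20}$$

*Step 4: Relative error.* The argument of $\varphi$ in the definition of $\psi$ has second moment $\frac2\pi\arcsin q$ and fourth moment at most $Cq^2$. Therefore
$$q/\pi\le\psi(q)\le\min(q,\;q/\pi+Cq^2).$$
Choosing $q=2f'(\tau)$ in (13) gives $\Psi\ge f(\tau)$.

Concavity of $f'$ gives $f(4L)\le16Lf'(L)=8L\kappa$, so $f^*(q)\ge2Lq-8L\kappa$. The objective in (13) is therefore negative for $q>8\kappa$. For $q\le8\kappa$, the bound $f^*(q)\ge Lq/\pi-f(\tau)$ shows that it is at most $f(\tau)+CL\kappa^2$. This proves the stated bounds on $\Psi$.

Fix $\kappa_0>0$. When $\kappa\le\kappa_0$, these bounds and Proposition 2 give $|E\Delta/\Psi-1|\le C\sqrt{\kappa_0}+o(1)$. When $\kappa>\kappa_0$, we have $\Psi\ge L\kappa_0/\pi^2$ and (20) applies. Hence $E\Delta/\Psi\to1$. Finally, $\operatorname{Var}(\Delta/\Psi)\le C/L$ by (10). ■

**Remark 3.** By (1), $\Psi$ is always of order $L\kappa$. Thus the entropy per bit tends to its maximum exactly when $\kappa\to0$, and in that case $\Delta/f(\tau)\to1$ in probability.

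### C. Joint Independence for Correlated Data

**Proposition 4** (Distance from independent bits). Let
$$T_0=\mathrm{TV}\big(\mathcal N(0,I+\tau K),\,\mathcal N(0,I)\big).$$
If $\min(L,d)\to\infty$, then $E|T-T_0|\to0$. In particular, $T\to0$ in probability if and only if $L^2/d\to0$, and $T\to1$ in probability if and only if $L^2/d\to\infty$.

*Proof:* Put $a=\tau/\sqrt d$ and $u_k=\tau\lambda_k$, so that $\sum_ku_k^2=a^2$. The Hellinger affinity of the two Gaussian laws is $\mathcal A=\prod_k(1+u_k^2/(4+4u_k))^{-1/4}$. We have
$$1-\mathcal A\le T_0\le\sqrt{1-\mathcal A^2},\qquad e^{-a^2/16}\le\mathcal A\le\Big(1+\frac{a^2}{4+4a}\Big)^{-1/4}. \tag{21}$$
The two threshold statements therefore follow from the first assertion. By passing to subsequences, we may assume that $L^2/d$ is bounded or tends to infinity.

Suppose first that it is bounded. Then $L\kappa=O(1)$, and Proposition 2 gives $E\Delta=f(\tau)+o(1)$.

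*Step 1: An approximate likelihood ratio.* Let $P_1$ be the law of $(W,B)$. Let $P_0$ be the law under which $W$ is unchanged and $B$ is uniform and independent of it. Then $D(P_1\|P_0)=E\Delta$. With $M=M_\tau$ and $b=\sqrt{2/\pi}$, define
$$S=b\sum_iB_iW_i,\qquad \Lambda(s)=\tfrac12s^TMs-\tfrac12\ln\det(I+\tau K).$$
Gaussian integration gives $e^{\Lambda(s)}=Ee^{s\cdot X-\tau|X|^2/2}$. For fixed $x$,
$$E_0e^{S\cdot x}=\prod_j\cosh(bx_j)^L\le e^{\tau|x|^2/2}.$$
Hence $z:=E_0e^{\Lambda(S)}\le1$.

In the true model, the vectors $B_iW_i$ are i.i.d. given $X$. Calling their conditional mean $\nu$, we have
$$E_1S^TMS=\tau\operatorname{tr}M+b^2L(L-1)E\nu^TM\nu.$$
Let $\sigma^2=W_1^TKW_1$. Gaussian regression given $W_1$ yields
$$E\nu^TMX=b\,E\frac{W_1^TMKW_1}\sigma\ge b\,(1-Cd^{-1/2})\operatorname{tr}MK.$$
The inequality uses $MK\succeq0$, the bound $1/\sigma\ge1-(\sigma^2-1)/2$, the Cauchy–Schwarz inequality and (3). Since $\nu^TM\nu\ge2b\,\nu^TMX-b^2X^TMX$, it follows that
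$$E_1S^TMS\ge\tau\operatorname{tr}M+(1-o(1))\tau^2\operatorname{tr}MK=\tau-o(1).$$
Here we used $M+\tau MK=K$ and $\tau^2\operatorname{tr}MK\le a^2=O(1)$. Thus $E_1\Lambda(S)\ge f(\tau)-o(1)$.

Let $P'$ have density $e^{\Lambda(S)}/z$ with respect to $P_0$. Then
$$0\le D(P_1\|P')=E\Delta-E_1\Lambda(S)+\ln z\le o(1)+\ln z.$$
Since $z\le1$, both $z\to1$ and $D(P_1\|P')\to0$. By Pinsker's inequality, $E_0|dP_1/dP_0-e^{\Lambda(S)}|\to0$. Therefore
$$E|T-T'|\to0,\qquad\text{where }T'=E_0\big[(1-e^{\Lambda(S)})_+\mid W\big]. \tag{22}$$

*Step 2: The first two moments of $T'$.* Take two independent uniform strings $B,\tilde B$, independent of $W$, and form $S,\tilde S$ with the same $W$. With probability tending to one, $|B\cdot\tilde B|\le L^{3/4}$. Condition on such strings.

The pairs $(Y_j,\tilde Y_j)=(S_j,\tilde S_j)/\sqrt\tau$ are then i.i.d. over $j$. By the central limit theorem, their common law tends to the standard Gaussian law on $\mathbb R^2$, uniformly in the strings. Their sixth moments are bounded. So we can couple them, independently over $j$, to standard Gaussian pairs $(\xi_j,\tilde\xi_j)$ with an error whose fourth moment is $o(1)$. Now
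$$\Lambda(S)-\Lambda(\sqrt\tau\xi)=\frac\tau2\sum_{j,k}M_{jk}(Y_jY_k-\xi_j\xi_k).$$
The variables $Y_jY_k-\xi_j\xi_k$, for $j\le k$, are centered and uncorrelated, and their variances are uniformly $o(1)$. The sum thus has second moment $o(1)\,\tau^2\operatorname{tr}M^2=o(1)$. The same holds for $\tilde S$.

The function $e^{\Lambda(\sqrt\tau x)}$ is the density of $\mathcal N(0,I+\tau K)$ with respect to $\mathcal N(0,I)$. The map $y\mapsto(1-e^y)_+$ is bounded and Lipschitz, and $\xi,\tilde\xi$ are independent. Hence $ET'=T_0+o(1)$ and $ET'^2=T_0^2+o(1)$. With (22), this proves the bounded case.

*Step 3: The case $L^2/d\to\infty$.* Here $T_0\to1$ by (21). Discarding bits cannot increase $T$. Apply the bounded case to the first $\lfloor r\sqrt d\rfloor$ bits and let $r\to\infty$. By (21), $ET\to1$. ■

### D. Gauss–Markov, I.I.D. and Scale-Invariant Data

**Corollary 1** (Gauss–Markov data). Let $K_{jk}=\rho^{|j-k|}/N$, where $\rho\in[0,1)$ may depend on $N$. Suppose that $L\to\infty$ and $N(1-\rho)\to\infty$. Then $d\sim N(1-\rho^2)/(1+\rho^2)$, and the following hold in probability.

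(a) If $\ln L=o(d)$, then $\max_{i\ne j}|G_{ij}|\sim2\sqrt{(\ln L)/d}$.

(b) $T=2\Phi\big(L/(\pi\sqrt{2d})\big)-1+o(1)$.

(c) $\Delta=o(L)$ if and only if $L=o(d)$. In that case $\Delta\sim L^2/(\pi^2d)$.

(d) If $\rho$ is fixed and $L/N\to\alpha\in(0,\infty)$, then
$$\frac\Delta L\to\sup_{0\le q<1}\ \inf_{s\ge0}\Big\{\psi(q)+\frac{s(1-q)-J(s)}{2\alpha}\Big\},$$
where $J(s)=\ln\frac{a_s+\sqrt{a_s^2-4\rho^2}}2$ and $a_s=1+\rho^2+s(1-\rho^2)$.

*Proof:* The identity $1/d=N^{-1}\big(1+2\sum_{k=1}^{N-1}(1-k/N)\rho^{2k}\big)$ gives the asymptotics of $d$. The row sums of $K$, and hence $\lambda_1$, are at most $(1+\rho)/(N(1-\rho))=O(1/d)$. So (a) follows from Proposition 1.

For (b), it suffices by Proposition 4 to treat subsequences on which $a=\tau/\sqrt d$ has a finite limit. Then $\max_ku_k\to0$. Under $\mathcal N(0,I)$, the log-likelihood ratio
$$\frac12\sum_k\Big[\frac{u_k\xi_k^2}{1+u_k}-\ln(1+u_k)\Big]$$
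is asymptotically $\mathcal N(-a^2/4,a^2/2)$. Hence $T_0=2\Phi(a/\sqrt8)-1+o(1)$.

By (1) and $\lambda_1=O(1/d)$, we have $\kappa\to0$ exactly when $L=o(d)$. In that case $\tau\lambda_1\to0$, so $f(\tau)\sim\tau^2/(4d)$. Remark 3 gives (c).

For (d), Szegő's limit theorem [19] gives
$$\frac1N\ln\det(I+NsK)\to\frac1{2\pi}\int_0^{2\pi}\ln\Big(1+\frac{s(1-\rho^2)}{1-2\rho\cos x+\rho^2}\Big)dx=J(s).$$
The convergence is locally uniform in $s$, since the functions are 1-Lipschitz. As $1-2f'(Ns)\le1/s$, the supremum defining $f^*(q)$ is attained at $t=Ns$ with $s\le1/(1-q)$. Thus $f^*/N$ converges uniformly on $[0,q_0]$ for every $q_0<1$. Since $f^*$ is nondecreasing, restricting (13) to this interval changes $\Psi/L$ by at most $\ln2-\psi(q_0)$. Let $q_0\to1$ and apply Proposition 3. ■

**Remark 4.** The case $\rho=0$ covers i.i.d. Gaussian data, and (d) then recovers the formula of [6]. Take $L=N$ and $q=1/2$. Since $\Phi(Z)$ is uniform, $\psi(1/2)=\ln2-1/2$, and the limit in (d) is at least $(\ln2-1/2)/2$. More than 13% of the nominal entropy is lost, although all pairwise correlations vanish. Read as statements about the whole fingerprint of Gaussian data in total variation, Remarks 1 and 2 of [3] require $L=o(\sqrt d)$.

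Natural images have power spectra that decay roughly as the inverse square of spatial frequency [20]. In two dimensions this corresponds to eigenvalues of order $1/k$.

**Corollary 2** (Scale-invariant data). Let $\lambda_k=1/(kH_N)$, where $H_N=\sum_{k\le N}1/k$, with arbitrary eigenvectors. If $N\to\infty$ and $\ln L/\ln N\to\gamma\in(0,1)$, then $\Delta/L\to\psi(\gamma)$ in probability.

*Proof:* Here $d\ge6H_N^2/\pi^2\to\infty$. For fixed $s>0$ and $y=sL/H_N$,
$$2f'(sL)=\frac1{H_N}\sum_{k\le N}\Big(\frac1k-\frac1{k+y}\Big)=\frac{\ln y+O(1)}{H_N}\to\gamma.$$
By dominated convergence, $f(sL)/L\to s\gamma/2$.

For fixed $q<\gamma$, the maximizer defining $f^*(q)$ is eventually below $sL$ for every $s>0$, so $f^*(q)=o(L)$. For $q\ge\gamma+\delta$, taking $t=4L/\delta$ gives $f^*(q)\ge(2-o(1))L$, which makes the objective in (13) negative. Since $f^*\ge0$ and $\psi$ is continuous and nondecreasing, $\Psi/L\to\psi(\gamma)$. Apply Proposition 3. ■

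## III. Numerical Examples

The table evaluates our formulas for Gauss–Markov data with $N=2^{15}$ and $L=2^8$, the dimensions used in [3, Fig. 3]. No simulation is involved. The two covariance bounds hold at these dimensions with probability above $1-1/L$. The last two columns are the leading asymptotic terms from Corollary 1.

| $\rho$ | $d$ (approx.) | Bound $\beta$ of [3] | Bound (7), $u=3\ln L$ | Deficit $L^2/(\pi^2d)$, nats | Distance from uniform |
|---|---|---|---|---|---|
| 0 | 32768 | 0.046 | 0.033 | 0.20 | 0.25 |
| 0.75 | 9180 | 0.181 | 0.064 | 0.72 | 0.45 |
| 0.95 | 1680 | 0.902 | 0.161 | 3.95 | 0.84 |

At $\rho=0.95$, the formulas indicate a loss of fewer than six of the 256 bits, together with a large distance from the uniform law. High entropy per bit is thus a much weaker requirement than joint independence.

The loss is greater for the scale-invariant model. With $L=\lfloor\sqrt N\rfloor$, Corollary 2 gives a limiting entropy of exactly $1/2$ nat, about 0.72 bits, per fingerprint bit.

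## IV. Conclusions

We extended the decorrelation property of RP to the joint law of the fingerprint of zero-mean Gaussian data with any nonsingular covariance. As $L$ and the effective dimension $d$ grow, the bits become jointly uniform exactly when $L=o(\sqrt d)$. Their distance from uniformity and their entropy deficit are asymptotically determined by $L$ and the spectrum. For Gauss–Markov data, joint independence is lost at lengths of order $\sqrt d$, and full entropy per bit is lost at lengths of order $d$.

Propositions 2–4 rely on Gaussian data, and Propositions 3 and 4 are proved without a convergence rate. We leave rates, and heavier-tailed models of transform coefficients, open.
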